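# How Hopeless Is a Hopeless Game? A Second-Order Classification of Linear Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classification of linear partial monitoring puts every game that is not globally observable into one category, with minimax regret $\Omega(n)$. We resolve this category for all finite-action games on the Euclidean ball. The minimax regret is $\varrho n$ plus a remainder, where $\varrho$ is the radius of the smallest ball enclosing the unobservable parts of the reward features. The remainder is $O(1)$, $\Theta(n^{1/2})$ or $\Theta(n^{3/5})$, without logarithmic factors, and an explicit polytope decides which case holds. All three cases occur for dueling bandits on disconnected graphs. The list depends on the parameter set: on $\ell_r$ balls, a single game with nine actions attains every exponent between $1/2$ and $2/3$.

## 1 Introduction

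In linear partial monitoring, the reward and the feedback of an action are different linear functions of an unknown parameter. Kirschner, Lattimore and Krause (2020, 2023) sort the finite-action games into four categories: trivial, easy, hard and hopeless. For the first three, they determine the cost of learning up to logarithmic factors. In a hopeless game some reward difference cannot be estimated, and their theorem says only that the regret is linear.

Such games arise naturally. The graph-structured dueling bandit of Kirschner et al. (2023), with one coordinate per item, is hopeless as soon as its graph is disconnected. The learner can still rank the items within each component. We therefore ask: *how much of the regret of a hopeless game is due to what cannot be observed, and how much is the price of learning the rest?*

We answer this question for every finite-action game on the Euclidean unit ball. The first part is $\varrho n$, where $\varrho$ is a circumradius. The second part is governed by a polytope that we call the *core*. It is bounded if the core is a point, of order $n^{1/2}$ if the core is larger and locally observable, and of order $n^{3/5}$ otherwise (Theorem 12). In particular, the rate $n^{2/3}$ of hard games never occurs.

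Two effects explain these rates. First, an excess over $\varrho$ per round can only be forced near the center of the ball. There all actions look alike, and exploring in a fraction $\gamma$ of the rounds costs $\gamma^2$ per round instead of $\gamma$. Second, the regret depends only on *expected* action frequencies. The learner can get these right without estimating them, by sampling from a distribution that it does not know.

Sections 2 and 3 introduce the setting and the tools. Section 4 proves the classification, and Section 5 treats other parameter sets. Earlier work is discussed in Section 6.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\mathscr P(S)$ is the set of distributions on a finite set $S$. For vectors $(f_a)$ and weights $(m_a)$ we write $f_m=\sum_a m_af_a$. The positive constants $c,C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the game and change from line to line. They never depend on the horizon or the unknown parameter.

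## 2 Hopeless Games

A game consists of a set $\mathcal A$ of $k$ actions, features $\phi_a\in\mathbb R^d$, feedback matrices $M_a$ with $d$ columns, and a parameter set $\Theta\subset\mathbb R^d$. In round $t$ the learner picks $a_t$ and sees $y_t=M_{a_t}\theta+\epsilon_t$, where the $\epsilon_t$ are independent standard Gaussian vectors. Policies may randomize and may depend on the horizon $n$. The regret and the minimax regret are
$$\mathfrak R_n(\pi,\theta)=\max_{b\in\mathcal A}\mathbb E\sum_{t=1}^n\langle\phi_b-\phi_{a_t},\theta\rangle,\qquad \mathfrak R_n^*=\inf_\pi\sup_{\theta\in\Theta}\mathfrak R_n(\pi,\theta).$$
Unless stated otherwise, $\Theta$ is the Euclidean unit ball, as in Kirschner et al. (2020). A linear change of coordinates covers all ellipsoids centered at the origin.

Let $\mathcal X=\operatorname{span}(\operatorname{im}M_a^\top:a\in\mathcal A)$ be the *observable* subspace and $\mathcal Z=\mathcal X^\perp$ the *hidden* one. We decompose parameters, features and points $\psi$ of the polytope $P=\operatorname{conv}(\phi_a:a\in\mathcal A)$ as
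$$\theta=x+z,\qquad \phi_a=o_a+h_a,\qquad \psi=q+u,$$
with the observable part first. Let $D$ be the diameter of $P$.

The *hidden radius* $\varrho$ is the radius of the smallest ball containing all $h_a$. The game is globally observable exactly when all feature differences lie in $\mathcal X$, so it is hopeless exactly when $\varrho>0$. Translating the features does not change the regret, and scaling them scales it. **In the proofs for the ball, we therefore assume that the enclosing ball has center $0$ and radius $\varrho=1$.**

The law of the history depends on $\theta$ only through $x$. Let $\mu_\pi(x)\in\mathscr P(\mathcal A)$ be the vector of expected action frequencies of $\pi$, and let $\psi_\pi(x)=\phi_{\mu_\pi(x)}$. Maximizing $\mathfrak R_n(\pi,x+z)$ over $z$ gives $n+n\,e(\psi_\pi(x),x)$, where the *excess* is
$$e(q+u,x)=\max_{b\in\mathcal A}\Big\{\langle o_b-q,x\rangle+\sqrt{1-\|x\|^2}\,\|h_b-u\|\Big\}-1 .$$
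The excess is $1$-Lipschitz in its first argument. By the AM–GM inequality,
$$e(\psi,x)\le G(\psi,x)-\tfrac12\|x\|^2,\qquad G(q+u,x)=\max_{b\in\mathcal A}\Big\{\langle o_b-q,x\rangle+\tfrac12\|h_b-u\|^2\Big\}-\tfrac12 .\tag{1}$$
Pinsker's inequality and the chain rule for relative entropy give
$$\|\mu_\pi(x)-\mu_\pi(x')\|_1^2\le n\sum_a\mu_\pi(x)_a\,\|M_a(x-x')\|^2.\tag{2}$$

A *sweep* plays each action once. The least-squares estimate $\hat x_N\in\mathcal X$ from $N$ sweeps is Gaussian with mean $x$ and covariance $\Sigma/N$ for a fixed $\Sigma$. In particular, $\mathbb P(\|\hat x_N-x\|\ge s)\le Ce^{-cNs^2}$.

### 2.1 Examples

**Example 1 (Disconnected Dueling Bandits).** Take a graph on $\{1,\dots,d\}$ with at least two components. The actions are its edges $(i,j)$ and all pairs $(i,i)$. With $e_i$ the standard basis vectors, $\phi_{ij}=e_i+e_j$ and $M_{ij}=(e_i-e_j)^\top$. The hidden subspace consists of the vectors that are constant on each component.

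**Example 2 (Cube Game).** Let $\theta=(x_1,x_2,z)$. Eight actions have features in $\{\pm1\}^3$ and $M_a=0$. A ninth has feature $0$ and observes $(x_1,x_2)$. Here $\varrho=1$.

## 3 Building Policies for Hopeless Games

**Posterior Sampling.** The first two lemmas are standard in the information-theoretic analysis of regret (Russo and Van Roy, 2016; Lattimore and Szepesvári, 2019). They hold for any compact $\Theta$. Proofs are in Appendix A.

**Lemma 1.** *Fix a continuous function $V$ and a class of horizon-$n$ policies that is closed under finite mixtures. Define the loss of $\pi$ at $\theta$ as $n(V(\theta)-\langle\psi_\pi(x),\theta\rangle)$. Suppose that every finitely supported prior admits a policy in the class with expected loss at most $B$. Then some policy in the class has loss at most $B+1$ on all of $\Theta$.*

Given a finitely supported prior, let $J=J(\theta)$ be a label that takes values in a fixed finite set. In round $t$, let $\lambda_j$ be the posterior probability of $J=j$. Let $\bar\theta=\bar x+\bar z$ be the posterior mean, and $\bar x_j$ the posterior mean of $x$ given $J=j$. Define
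$$I_t(\mu)=\sum_a\mu_a\sum_j\lambda_j\|M_a(\bar x_j-\bar x)\|^2.$$

**Lemma 2.** *If $a_t$ is drawn from a history-dependent distribution $\mu_t$, then $\mathbb E\sum_{t\le n}\sqrt{I_t(\mu_t)}\le C\sqrt n$, where $C$ does not depend on the prior.*

**Sampling Without Estimating.** Estimating a Lipschitz function of $x$ to accuracy $N^{-1/2}$ takes order $N$ sweeps. Drawing one sample whose law has that accuracy is much cheaper. The construction adapts the Bernoulli factories of Nacu and Peres (2005) and Łatuszyński et al. (2011).

**Lemma 3.** *Let $F$ be finite and let $\nu:\mathcal X\to\mathscr P(F)$ have $L$-Lipschitz coordinates. For every $N\ge1$ there is a procedure that, for every $x$, uses at most $N$ sweeps, uses at most $C\sqrt N$ sweeps in expectation, and outputs each $i\in F$ with probability within $C/\sqrt N$ of $\nu_i(x)$. The constant depends only on $L$, $|F|$ and the game.*

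*Proof.* Let $j_*=\lfloor\log_2N\rfloor$. For $0\le j\le j_*$ put
$$\delta_j=(j_*-j+1)2^{-j/2},\qquad \ell_i^j=\max_{0\le l\le j}\big(\nu_i(\hat x_{2^l})-\delta_l\big)_+,\qquad \ell_i^{-1}=0.$$
Draw $U$ uniformly from $[0,1]$. Stage $j$ brings the number of sweeps to $2^j$. It then lays down, for each $i$, an interval of length $\ell_i^j-\ell_i^{j-1}$ with label $i$. The intervals are placed one after another, starting at $0$. The procedure stops as soon as $U$ is covered, and outputs the label that covers it. If $U$ is uncovered after stage $j_*$, the output is arbitrary.

The length covered after stage $j$ is at least $1-|F|\delta_j$. Hence the expected number of sweeps is at most $1+|F|\sum_{j<j_*}2^j\delta_j\le C2^{j_*/2}$.

To bound the output probabilities, generate all $2^{j_*}$ sweeps in advance, independently of $U$. The probability of output $i$ is at most $\mathbb E\ell_i^{j_*}+|F|\delta_{j_*}$. The vector $2^{j/2}(\hat x_{2^j}-x)$ has a fixed Gaussian law, and $s_+\le e^s$. Therefore
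$$\mathbb E\ell_i^{j_*}-\nu_i(x)\le\sum_j\mathbb E\big(L\|\hat x_{2^j}-x\|-\delta_j\big)_+\le C\sum_j2^{-j/2}e^{-(j_*-j)}\le C2^{-j_*/2}.$$
These upper bounds imply the lower bounds, since both distributions sum to one. ∎

**Localization.** The next lemma reduces the problem to a neighborhood of the origin. It is stated for $\varrho=1$ and proved in Appendix A.

**Lemma 4.** *Let $\delta\in(0,1]$ and $\varepsilon_n\ge0$. Suppose that for every large $n$ some policy satisfies*
$$e(\psi_\pi(x),x)\le\varepsilon_n-\tfrac18\|x\|^2\quad\text{whenever }\|x\|\le\delta.$$
*Then $\mathfrak R_n^*\le n+n\varepsilon_n+O(1)$.*

## 4 Regret Bounds

### 4.1 The Core

Let $\mathcal C$ be the set of actions for which $h_a$ lies on the boundary of the enclosing ball. Let $\Lambda$ be the set of $\lambda\in\mathscr P(\mathcal C)$ for which $h_\lambda$ is the center of that ball. This set is nonempty, because the center of a smallest enclosing ball lies in the convex hull of its contact points. The *core* is the polytope
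$$\mathcal K=\{\phi_\lambda:\lambda\in\Lambda\}\subset P.$$
For $p,p'\in P$, let $\mathcal A(p,p')$ be the set of actions whose features lie on the smallest face of $P$ containing $p$ and $p'$. We call the core *locally observable* if
$$p-p'\in\operatorname{span}\big(\operatorname{im}M_a^\top:a\in\mathcal A(p,p')\big)\qquad\text{for all }p,p'\in\mathcal K.\tag{3}$$
When $\varrho=0$ the core is all of $P$, and (3) is the usual local observability condition.

Under our normalization, $\mathcal C=\{a:\|h_a\|=1\}$ and $\mathcal K\subset\mathcal X$. By linear programming duality, the support function of the core is
$$\sigma(x):=\max_{p\in\mathcal K}\langle p,x\rangle=\min_{u\in\mathcal Z}\max_{b\in\mathcal C}\big\{\langle o_b,x\rangle-\langle h_b,u\rangle\big\}.\tag{4}$$
There is a $c_0>0$ such that the maximum defining $G$ is attained in $\mathcal C$ whenever $\|x\|,\|u\|\le c_0$. In this range, (1) reads
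$$e(q+u,x)\le\max_{b\in\mathcal C}\big\{\langle o_b,x\rangle-\langle h_b,u\rangle\big\}-\langle q,x\rangle+\tfrac12\|u\|^2-\tfrac12\|x\|^2.\tag{5}$$

So the learner has two tasks near the origin. It must make $\langle q,x\rangle$ close to $\sigma(x)$, and it must make $u$ solve (4). The second task has a Lipschitz solution.

We use the following theorem of Yen (1995). For a fixed matrix $A$, the Euclidean projection of $w$ onto $\{v:Av\ge g\}$ is a Lipschitz function of $(w,g)$ on the set where this polyhedron is nonempty.

**Lemma 5.** *There is a Lipschitz map $m:\mathcal X\to\mathbb R_{\ge0}^{\mathcal C}$ with $m(0)=0$ such that, with $u(x)=h_{m(x)}$,*

*(a) $\langle o_b,x\rangle-\langle h_b,u(x)\rangle\le\sigma(x)$ for all $b\in\mathcal C$;*

*(b) $\langle o_{m(x)},x\rangle\ge\|m(x)\|_1\sigma(x)+\|u(x)\|^2-\frac14\|x\|^2$.*

*Proof.* Let $u(x)$ be the vector of least norm in $\mathcal Z$ that satisfies (a). It exists by (4), vanishes at $0$, and is Lipschitz by Yen's theorem. The slacks
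$$s_b(x)=\sigma(x)-\langle o_b,x\rangle+\langle h_b,u(x)\rangle\ge0$$
are then Lipschitz too.

By the KKT conditions, $u(x)=h_{m^\circ}$ for some $m^\circ\ge0$ supported on $\{b:s_b(x)=0\}$. By Carathéodory's theorem we may take the vectors $h_b$ in this support to be linearly independent. Then $\|m^\circ\|\le C_1\|x\|$ for a constant $C_1>0$. Define
$$m(x)=\arg\min\Big\{\langle s(x),m\rangle+\frac{\|m\|^2}{4C_1^2}\;:\;m\ge0,\ h_m=u(x)\Big\}.$$
This is the projection of $-2C_1^2s(x)$ onto a polyhedron with Lipschitz right-hand side. So $m$ is Lipschitz, and $m(0)=0$. Comparing with $m^\circ$ gives $\langle s(x),m(x)\rangle\le\|x\|^2/4$, which is (b). ∎

### 4.2 Upper Bounds

**Theorem 6.** *Every hopeless game satisfies $\mathfrak R_n^*\le\varrho n+O(n^{3/5})$.*

*Proof.* Fix a finitely supported prior and let $J$ be an optimal action. Play $\mu_t=(1-\gamma)\lambda+\gamma\,\mathrm{unif}$, where $\lambda$ is the posterior law of $J$. With $\mathbb E_t$ the posterior expectation, the expected regret in round $t$ is
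$$\mathbb E_t\langle h_J-h_\lambda,z-\bar z\rangle+\sum_b\lambda_b\langle o_b-o_\lambda,\bar x_b-\bar x\rangle+\gamma\langle\phi_\lambda-\phi_{\rm unif},\bar\theta\rangle.$$
The first term is at most
$$\tfrac12\mathbb E_t\|h_J-h_\lambda\|^2+\tfrac12\mathbb E_t\|\theta-\bar\theta\|^2\le1-\tfrac12\|\bar\theta\|^2.$$
The stacked feedback map is injective on $\mathcal X$, so the second term is at most $C\sqrt{I_t({\rm unif})}\le C\sqrt{I_t(\mu_t)/\gamma}$. The third is at most $\frac12\|\bar\theta\|^2+\frac12\gamma^2D^2$.

The terms in $\|\bar\theta\|^2$ cancel. By Lemma 2, the Bayesian regret is at most
$$n+\tfrac12n\gamma^2D^2+C\sqrt{n/\gamma}.$$
Choose $\gamma=n^{-1/5}$ and apply Lemma 1 with $V(\theta)=\max_b\langle\phi_b,\theta\rangle$. ∎

When the core is locally observable, the learner can explore while keeping its mean feature inside the core.

**Lemma 7.** *Under (3), there is a policy $\pi^\circ$ such that $\psi_{\pi^\circ}(x)\in\mathcal K$ and $\langle\psi_{\pi^\circ}(x),x\rangle\ge\sigma(x)-C/\sqrt n$ for all $\|x\|\le1$.*

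*Proof.* Let $p,p'$ be vertices of $\mathcal K$. Their midpoint lies in the relative interior of the smallest face of $P$ containing both. Hence it is the mean feature of a distribution $\nu^{pp'}$ whose support is all of $\mathcal A(p,p')$. By (3),
$$\langle p-p',w\rangle^2\le C\sum_a\nu_a^{pp'}\|M_aw\|^2\qquad\text{for all }w.$$

Fix a finitely supported prior, and let $J$ be a vertex of $\mathcal K$ that maximizes $\langle\cdot,x\rangle$. Play $\mu_t=\sum_{p,p'}\lambda_p\lambda_{p'}\nu^{pp'}$. Then $\phi_{\mu_t}=\sum_p\lambda_pp\in\mathcal K$, and
$$\mathbb E_t[\sigma(x)-\langle\phi_{\mu_t},x\rangle]=\sum_{p,p'}\lambda_p\lambda_{p'}\langle p-p',\bar x_p-\bar x\rangle.$$
The square of each summand is at most
$$C\lambda_p^2\lambda_{p'}\sum_a\nu^{pp'}_a\|M_a(\bar x_p-\bar x)\|^2\le CI_t(\mu_t).$$
Apply Lemma 2, and then Lemma 1 with $V(\theta)=\sigma(x)$ and the class of policies for which $\psi_\pi$ takes values in $\mathcal K$. ∎

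Below, $x^\delta$ denotes the projection of $x$ onto the centered ball of radius $\delta$.

**Theorem 8.** *If a hopeless game has a locally observable core, then $\mathfrak R_n^*\le\varrho n+O(\sqrt n)$.*

*Proof.* Choose $\delta\le\min(c_0,1)$ so that $\|m(x)\|_1\le1$ and $\|u(x)\|\le c_0$ for $\|x\|\le\delta$. Run the procedure of Lemma 3 with
$$F=\mathcal C\cup\{\circ\},\qquad N=\lfloor n/k\rfloor,\qquad \nu(x)=\big(m(x^\delta),\,1-\|m(x^\delta)\|_1\big).$$
If the output is an action, play it in all remaining rounds. Otherwise start $\pi^\circ$ afresh and run it until time is up.

Sampling takes $O(\sqrt n)$ rounds in expectation. So for $\|x\|\le\delta$, the mean feature $\psi_\pi(x)$ is within $C/\sqrt n$ of
$$\psi^*=\phi_{m(x)}+(1-\|m(x)\|_1)\,\psi_{\pi^\circ}(x).$$
The hidden part of $\psi^*$ is $u(x)$. By Lemmas 5(b) and 7, its observable part $q$ satisfies
$$\langle q,x\rangle\ge\sigma(x)+\|u(x)\|^2-\tfrac14\|x\|^2-C/\sqrt n.$$
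Now (5) and Lemma 5(a) give $e(\psi^*,x)\le C/\sqrt n-\|x\|^2/4$. Since $e$ is Lipschitz in $\psi$, Lemma 4 completes the proof. ∎

A bounded remainder requires an excess of order $1/n$, although the sampler has error $n^{-1/2}$. We cancel this error in the directions where it would cost to first order.

**Theorem 9.** *If the core of a hopeless game is a single point, then $\mathfrak R_n^*\le\varrho n+O(1)$.*

*Proof.* Translate the features by a vector in $\mathcal X$ so that $\mathcal K=\{0\}$, and hence $\sigma=0$. Let $\lambda^\circ\in\Lambda$ have maximal support $\mathcal S$. By convexity, every element of $\Lambda$ is supported in $\mathcal S$. Let $\Pi$ be the orthogonal projection onto $\mathcal L=\operatorname{span}(h_b:b\in\mathcal S)$.

*Step 1: Geometry.* We record four facts.

(i) *$\Pi$ is injective on $\operatorname{span}(\phi_b:b\in\mathcal S)$.* Suppose $v\in\mathbb R^{\mathcal S}$ and $\Pi\phi_v=h_v=0$. For large $s$, the vector $v+s\lambda^\circ$ is a positive multiple of an element of $\Lambda$. Thus $\phi_v=\phi_{v+s\lambda^\circ}=0$.

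(ii) *There are $c_1>0$ and an affine map $\xi$ on $\mathcal L$ such that $\xi(w)\in\mathscr P(\mathcal S)$ and $h_{\xi(w)}=w$ for $\|w\|\le c_1$.* Take a linear map $v:\mathcal L\to\mathbb R^{\mathcal S}$ with $h_{v(w)}=w$, and set $\xi(w)=v(w)+(1-\sum_bv_b(w))\lambda^\circ$.

(iii) *$\Pi u(x)=Tx$ for a linear map $T$.* The $\lambda^\circ$-average of the left-hand sides in Lemma 5(a) is zero. So $\langle h_b,u(x)\rangle=\langle o_b,x\rangle$ for all $b\in\mathcal S$, and these equations determine $\Pi u(x)$.

(iv) *There is $m^1\in\mathbb R_{\ge0}^{\mathcal C}$ with $\Pi h_{m^1}=0$ and $\langle h_b,h_{m^1}\rangle\ge1$ for $b\in\mathcal C\setminus\mathcal S$.* We have $\max_{\lambda\in\Lambda}\lambda(\mathcal C\setminus\mathcal S)=0$. By duality, some $u$ satisfies $\langle h_b,u\rangle\ge\mathbf 1\{b\notin\mathcal S\}$ for all $b\in\mathcal C$. The solution of least norm has the form $h_{m^1}$ with $m^1\ge0$. Averaging with $\lambda^\circ$ shows that equality holds on $\mathcal S$.

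*Step 2: The policy.* Let $\kappa=\min(1/2,c_1/4)$ and $n_1=\lfloor\kappa n\rfloor$. Choose $\delta\le\min(c_0,1)$ so that, for $\|x\|\le\delta$,
$$\|m(x)\|_1\le\kappa/4,\qquad \|u(x)\|\le c_0/2,\qquad \|Tx\|\le c_1/8.$$
For a constant $K$ chosen below, put
$$m'(x)=m(x^\delta)+\frac K{\sqrt n}m^1,\qquad \nu(x)=\frac n{n_1}m'(x)+\Big(1-\frac n{n_1}\|m'(x)\|_1\Big)\lambda^\circ.$$
For large $n$, the map $\nu$ takes values in $\mathscr P(\mathcal C)$. Its Lipschitz constant is bounded independently of $K$ and $n$.

The first phase lasts $n_1$ rounds. Compute an estimate $\hat x$ from $\lceil\sqrt n\rceil$ sweeps. Then run the procedure of Lemma 3 for $\nu$ on fresh sweeps, with $N=\lfloor n_1/(2k)\rfloor$. Play its output until the phase ends.

Let $\Phi_1$ be the sum of the features played in the first phase, and set
$$w=\frac{nT\hat x-\Pi\Phi_1}{n-n_1}.$$
In the second phase, draw all actions from $\xi(w)$ if $\|w\|\le c_1$, and from $\lambda^\circ$ otherwise. Let $\Phi_2$ be the sum of their features.

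*Step 3: The mean feature.* Fix $\|x\|\le\delta$. By Lemma 3 and $\phi_{\lambda^\circ}=0$,
$$\mathbb E\Phi_1=n\phi_{m'(x)}+O(\sqrt n).$$
Since $\|\Pi\Phi_1\|\le n_1$, we have $\|w\|\le2\|T\hat x\|+c_1/2$. Gaussian tails then give $\mathbb E[\|w\|\mathbf 1\{\|w\|>c_1\}]\le Ce^{-c\sqrt n}$. As $\hat x$ is unbiased,
$$\Pi\,\mathbb E(\Phi_1+\Phi_2)=nTx+O(1).$$
By (iii) and (iv), $\Pi\phi_{m'(x)}=Tx$. Therefore $\Pi\mathbb E\Phi_2=O(\sqrt n)$, and (i) gives $\mathbb E\Phi_2=O(\sqrt n)$. Altogether,
$$\psi_\pi(x)=\phi_{m'(x)}+\eta,\qquad\|\eta\|\le C_2/\sqrt n,\qquad\|\Pi\eta\|\le C/n.$$
The constant $C_2$ does not depend on $K$, so we may set $K=C_2$.

*Step 4: The excess.* Write $\psi_\pi(x)=q+u$. For $b\in\mathcal S$,
$$\langle o_b,x\rangle-\langle h_b,u\rangle=-\langle h_b,\Pi\eta\rangle\le C/n.$$
For $b\in\mathcal C\setminus\mathcal S$, the left-hand side is at most $(C_2-K)/\sqrt n=0$, by Lemma 5(a) and (iv). Moreover $\|\psi_\pi(x)-\phi_{m(x)}\|\le C/\sqrt n$. Together with Lemma 5(b), this gives
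$$\langle q,x\rangle\ge\|u(x)\|^2-\tfrac14\|x\|^2-\frac{C\|x\|}{\sqrt n},\qquad\tfrac12\|u\|^2\le\|u(x)\|^2+\frac Cn.$$
Substituting into (5),
$$e(\psi_\pi(x),x)\le \frac Cn+\frac{C\|x\|}{\sqrt n}-\frac{\|x\|^2}4\le\frac{C'}n-\frac{\|x\|^2}8.$$
Lemma 4 completes the proof. ∎

### 4.3 Lower Bounds

The next lemma shows that, up to a quadratic error, the excess dominates the ordinary regret against any point of the core.

**Lemma 10.** *Let $p\in\mathcal K$ and $\psi\in P$. If $\zeta\in\mathbb R^d$ has observable part $x$ and $\|\zeta\|\le1/4$, then*
$$e(\psi,x)\ge\langle p-\psi,\zeta\rangle-C\|\zeta\|^2.$$

*Proof.* Write $p=\phi_\lambda$ with $\lambda\in\Lambda$. For $b\in\mathcal C$, set $s_b=1-\langle\zeta,h_b\rangle-\|\zeta\|^2>1/2$ and $\theta_b=\zeta+s_bh_b$. Then
$$\|\theta_b\|^2=(1-\|\zeta\|^2)^2+\|\zeta\|^2-\langle\zeta,h_b\rangle^2\le1.$$
Each $\theta_b$ has observable part $x$. Hence, with $u$ the hidden part of $\psi$,
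$$1+e(\psi,x)\ge\langle\phi_b-\psi,\theta_b\rangle=\langle\phi_b-\psi,\zeta\rangle+s_b(1-\langle u,h_b\rangle).$$
Multiply by $\lambda_b/s_b$ and sum over $b$. Using $h_\lambda=0$ and $1/s_b=1+\langle\zeta,h_b\rangle+O(\|\zeta\|^2)$, we obtain
$$(1+e(\psi,x))\big(1+O(\|\zeta\|^2)\big)\ge1+\langle p-\psi,\zeta\rangle-O(\|\zeta\|^2).$$
The claim follows because $e$ is bounded. ∎

**Theorem 11.** *Every hopeless game satisfies $\mathfrak R_n^*\ge\varrho n$. If the core is not a point, then $\mathfrak R_n^*\ge\varrho n+c\sqrt n$. If it is not locally observable, then $\mathfrak R_n^*\ge\varrho n+cn^{3/5}$.*

*Proof.* The first claim is Lemma 10 with $\zeta=0$.

For the others, take distinct $p,p'\in\mathcal K$ and $v\in\mathcal X$ with $\langle p-p',v\rangle=1$. If (3) fails, choose them so that in addition $M_av=0$ for all $a\in\mathcal A(p,p')$. Faces of a polytope are exposed, so there is $\omega\in\mathbb R^d$ with
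$$\langle p-\phi_a,\omega\rangle=\langle p'-\phi_a,\omega\rangle\ge\mathbf 1\{a\notin\mathcal A(p,p')\}\qquad\text{for all }a.$$

Suppose that $\pi$ has excess at most $\varepsilon>0$ at every $x$. We may assume that $\varepsilon$ is below a small constant, since otherwise there is nothing to prove. Let
$$\zeta^\pm=\sqrt\varepsilon\,\omega\pm K\varepsilon v,$$
with observable parts $x^\pm$. Let $\psi^\pm=\psi_\pi(x^\pm)$, and let $w^\pm$ be the mass of $\mu_\pi(x^\pm)$ outside $\mathcal A(p,p')$. Apply Lemma 10 to $(p,\zeta^+)$ and to $(p',\zeta^-)$. Provided $K\sqrt\varepsilon\le1$, this gives
$$\sqrt\varepsilon\,w^++K\varepsilon\langle p-\psi^+,v\rangle\le C_3\varepsilon,\qquad \sqrt\varepsilon\,w^-+K\varepsilon\langle\psi^--p',v\rangle\le C_3\varepsilon,$$
where $C_3$ does not depend on $K$.

Take $K=4C_3$. Adding the inequalities gives $\langle\psi^+-\psi^-,v\rangle\ge1/2$, so $\|\mu_\pi(x^+)-\mu_\pi(x^-)\|_1\ge c$. Since $x^+-x^-=2K\varepsilon v$, inequality (2) yields $n\varepsilon^2\ge c$.

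The first inequality also gives $w^+\le C\sqrt\varepsilon$. If (3) fails, only actions outside $\mathcal A(p,p')$ contribute to (2). Then $nw^+\varepsilon^2\ge c$, and hence $\varepsilon\ge cn^{-2/5}$. ∎

### 4.4 Classification of Hopeless Games

**Theorem 12 (Classification).** *Consider a finite-action game on the Euclidean unit ball with hidden radius $\varrho>0$. Then $\mathfrak R_n^*\ge\varrho n$, and*
$$\mathfrak R_n^*-\varrho n=\begin{cases}O(1)&\text{if the core is a single point,}\\ \Theta(n^{1/2})&\text{if the core is locally observable and not a point,}\\ \Theta(n^{3/5})&\text{if the core is not locally observable.}\end{cases}$$

*Proof.* Combine Theorems 6, 8, 9 and 11. ∎

For dueling bandits, the criterion can be read off the graph.

**Corollary 13.** *In Example 1, let the components have sizes $d_1,d_2,\dots$, and let $\tau\ge0$ solve $\sum_j(1-\tau d_j)_+=2$. Call component $j$ small if $\tau d_j<1$. Then*
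$$\varrho^2=4\tau+\sum_j\frac{(1-\tau d_j)_+^2}{d_j}.$$
*The remainder is $O(1)$ if every small component is a single vertex. It is $\Theta(n^{3/5})$ if some small component is not a clique. In the remaining case it is $\Theta(n^{1/2})$.*

*Proof.* All actions in component $j$ have hidden part $g_j=2\mathbf 1_j/d_j$, where $\mathbf 1_j$ is the indicator of the component. These vectors are orthogonal. With $\lambda_j=(1-\tau d_j)_+/2$,
$$\|g_j-g_\lambda\|^2=4\min(\tau,1/d_j)+\|g_\lambda\|^2.$$
So $g_\lambda$ is a convex combination of the points farthest from it. It is therefore the center of the smallest enclosing ball, which gives $\varrho$.

By linear independence, the weights $\lambda_j$ representing the center are unique. The core thus consists of all nonnegative vectors that have total mass $2\lambda_j$ on component $j$, for every $j$. It is a point exactly when every small component is a single vertex.

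The polytope $P$ is the simplex with vertices $2e_i$. Let $U$ be the union of the supports of $p,p'\in\mathcal K$. Condition (3) says that $p-p'$ sums to zero on each component of the graph induced on $U$. This holds if the small components are cliques. If a small component contains non-adjacent vertices $i$ and $i'$, it fails when $p$ and $p'$ put the mass of that component on $i$ and $i'$ respectively. ∎

| Game | Core | Minimax regret |
|---|---|---|
| Three-vertex path and three isolated vertices | point | $\sqrt{8/3}\,n+O(1)$ |
| Triangle and one isolated vertex | locally observable | $\sqrt{4/3}\,n+\Theta(n^{1/2})$ |
| Three-vertex path and one isolated vertex | not locally observable | $\sqrt{4/3}\,n+\Theta(n^{3/5})$ |
| Cube game | not locally observable | $n+\Theta(n^{3/5})$ |

*Table 1: Instances of Theorem 12. In the cube game, $\mathcal K=[-1,1]^2\times\{0\}$, and (3) fails for the points $(1,\pm1,0)$.*

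## 5 Extensions

### 5.1 General Convex Parameter Sets

Let $\Theta$ be compact and convex, and let $X$ be its projection onto $\mathcal X$. Define
$$g(\mu,x)=\max_{b\in\mathcal A}\ \max_{z\in\mathcal Z:\,x+z\in\Theta}\langle\phi_b-\phi_\mu,x+z\rangle,\qquad\varrho(\Theta)=\sup_{x\in X}\min_{\mu\in\mathscr P(\mathcal A)}g(\mu,x).$$

**Theorem 14.** *We have $0\le\mathfrak R_n^*-\varrho(\Theta)n\le O(n^{2/3}\log^{1/3}n)$.*

*Proof.* The lower bound holds because the worst-case regret of $\pi$ is $n\sup_xg(\mu_\pi(x),x)$.

For the upper bound, fix a ball in the affine hull of $X$, with center $x_0$ and radius $r_0>0$, that is contained in $X$. Make $N$ sweeps, and let $\hat x$ be the projection of $\hat x_N$ onto $X$. For $\delta=C\sqrt{\log(n)/N}$, we have $\|\hat x-x\|\le\delta r_0$ with probability at least $1-1/n$. Put $x'=(1-\delta)\hat x+\delta x_0$. In the remaining rounds, play a distribution $\mu$ with $g(\mu,x')\le\varrho(\Theta)+1/n$.

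On the likely event, $x'=(1-\delta)x+\delta x_1$ for some $x_1\in X$. Let $\theta_1\in\Theta$ project to $x_1$. Then $(1-\delta)\theta+\delta\theta_1$ lies in $\Theta$, projects to $x'$, and is within $C\delta$ of $\theta$. So the regret is at most $\varrho(\Theta)n+C(N+n\delta)$. Take $N=\lceil n^{2/3}\log^{1/3}n\rceil$. ∎

### 5.2 Dependence on the Shape of the Parameter Set

No finite list of exponents covers all convex sets, even for one game.

**Theorem 15.** *For $1<r<\infty$, the cube game on the unit $\ell_r$ ball satisfies*
$$\mathfrak R_n^*=n+\Theta\big(n^{(2r-1)/(3r-1)}\big).$$

*Proof.* Given $x$, the worst-case regret per round of the mean feature $(q,u)\in\mathbb R^2\times\mathbb R$ is
$$\|x\|_1-\langle q,x\rangle+(1+|u|)(1-\|x\|_r^r)^{1/r}.$$
We use $1-s\le(1-s)^{1/r}\le1-s/r$ for $s\in[0,1]$.

*Upper bound.* Apply Lemma 1 with $V=\|x\|_1-\|x\|_r^r/r$ and the class of policies whose mean feature has $u=0$. Let $J\in\{\pm1\}^2$ be the sign vector of $x$. Observe with probability $\gamma$. Otherwise draw the first two signs from the posterior of $J$, and the third uniformly. By the inequalities of Jensen and Young, the posterior loss in round $t$ is at most
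$$\mathbb E_t\langle J,x-\bar x\rangle+\gamma\|\bar x\|_1-\|\bar x\|_r^r/r\le\sqrt{2I_t(\mu_t)/\gamma}+2\gamma^{r/(r-1)}.$$
Use Lemma 2 and take $\gamma=n^{-(r-1)/(3r-1)}$.

*Lower bound.* Suppose that the worst-case regret is at most $n(1+\varepsilon)$, with $\varepsilon>0$ small. Take $x^\pm=(\varepsilon^{1/r},\pm6\varepsilon)$, so that $\|x^\pm\|_r^r\le2\varepsilon$. Let $w^\pm$ be the frequency of the observing action. Since $q_1^\pm\le1-w^\pm$,
$$\varepsilon^{1/r}w^\pm+6\varepsilon(1\mp q_2^\pm)\le3\varepsilon.$$
Hence $q_2^+-q_2^-\ge1$ and $w^+\le3\varepsilon^{1-1/r}$. By (2), $n\varepsilon^{3-1/r}\ge c$. ∎

## 6 Related Work

Finite partial monitoring games were classified in a line of work summarized by Bartók et al. (2014). Kirschner et al. (2020) proved the linear version, and Kirschner et al. (2023) extended it to convex parameter sets. For hopeless games these results give $\Omega(n)$. Lattimore (2022) characterizes the exponent of the minimax regret by an information ratio. That exponent is one for all the games in Theorem 12, so it determines neither the slope nor the remainder.

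Another approach to hopeless games, due to Rustichini (1999), lowers the benchmark to the best reward that can be guaranteed given the law of the feedback. For finite games the resulting regret is $O(n^{2/3})$ (Kwon and Perchet, 2017), and the exponent $4/7$ occurs (Lattimore, 2022). We keep the best action as the benchmark, which gives a different quantity.

The closest results concern minimax regret treatment choice under partial identification, where one of two actions is chosen after seeing a given sample. Manski (2007) treats a missing-data model in which unbiased estimates of the population minimax rule are minimax. Stoye (2012), Yata (2021) and Montiel Olea et al. (2023) derive exact minimax rules in Gaussian models. These rules randomize when the identified set is large relative to the sampling error. Montiel Olea et al. (2026) study local asymptotics for this problem. The role of unbiasedness in Theorem 9 is anticipated by this literature. With two actions, however, the core of a hopeless game is always a point, so the other two classes do not appear. That zero data is least favorable on a Hilbert ball is also familiar from optimal recovery (Micchelli and Rivlin, 1977).

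Our Bayesian arguments follow Russo and Van Roy (2016) and Lattimore and Szepesvári (2019). The pair of posterior samples in Lemma 7 resembles double Thompson sampling (Wu and Liu, 2016). Bernoulli factories go back to Keane and O'Brien (1994), and the square-root cost for Lipschitz functions appears in Nacu and Peres (2005).

## 7 Conclusion

On the Euclidean ball, the regret of a hopeless game has a closed-form slope and one of three second-order behaviors. The class is decided by local observability, tested on the core alone.

Our policies know the horizon, and our constants depend on the game. The policies in Theorems 6 and 8 also rely on a nonconstructive minimax step. It remains open whether one explicit anytime algorithm attains all three rates, as information-directed sampling does, up to logarithms, in observable games.

## Appendix A. Additional Proofs

### A.1 Proof of Lemma 1

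For fixed $n$, inequality (2) shows that the losses of all policies form a uniformly equicontinuous family on $\Theta$. So there is a finite subset of $\Theta$ on which the maximal loss of every policy is within $1/2$ of its supremum over $\Theta$. The loss vectors on this subset form a bounded convex set. By the finite-dimensional minimax theorem, its closure contains a vector with all entries at most $B$. Take a policy whose loss vector is within $1/2$ of it. ∎

### A.2 Proof of Lemma 2

Let $L=\max_{a,\theta}\|M_a\theta\|$. Given the history and $a_t=a$, Hoeffding's lemma shows that $y_t-M_a\bar x$ is sub-Gaussian with variance proxy $1+L^2$. Conditioning further on $J=j$ shifts its mean by $M_a(\bar x_j-\bar x)$. By the Donsker–Varadhan inequality, the relative entropy of the second law with respect to the first is at least
$$\frac{\|M_a(\bar x_j-\bar x)\|^2}{2(1+L^2)}.$$
Averaging over $a$ and $j$ bounds $I_t(\mu_t)$ by $2(1+L^2)$ times the posterior mutual information between $J$ and $(a_t,y_t)$. By the chain rule, the expectations of these mutual informations sum to at most the entropy of $J$. The Cauchy–Schwarz inequality completes the proof. ∎

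### A.3 Proof of Lemma 4

Call the given policy the *near* policy. We first construct a *far* policy. For $x\in\mathcal X$, let $\lambda(x)$ be the least-norm maximizer over $\mathscr P(\mathcal A)$ of the concave function
$$\langle o_\lambda,x\rangle+\tfrac12\sum_a\lambda_a\|h_a\|^2-\tfrac12\|h_\lambda\|^2.$$
At $\lambda=\lambda(x)$, the first-order condition in the direction of action $b$ gives
$$\langle o_b-o_\lambda,x\rangle+\tfrac12\|h_b-h_\lambda\|^2\le\tfrac12\sum_a\lambda_a\|h_a\|^2-\tfrac12\|h_\lambda\|^2\le\tfrac12.$$
Thus $G(\phi_{\lambda(x)},x)\le0$. The far policy makes $\lceil\sqrt n\rceil$ sweeps and then plays $\lambda(\hat x_{\lceil\sqrt n\rceil})$. Since $G$ is $D$-Lipschitz in $x$, inequality (1) bounds its excess by $Cn^{-1/4}-\|x\|^2/2$.

We now choose between the two policies by a sequential test. Fix a constant $N_0$ and make sweeps. At the first $N\in[N_0,\lceil\sqrt n\rceil]$ with $\|\hat x_N\|\le\delta/2$, start the near policy afresh. If there is no such $N$, start the far policy.

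Let $N'$ be the number of test sweeps. Regret increments are nonnegative, so cutting off the selected policy at time $n$ cannot increase its regret. Therefore
$$\mathfrak R_n(\pi,\theta)-n\le C\,\mathbb EN'+n\,\mathbb P({\rm near})\,e_{\rm near}(x)+n\,\mathbb P({\rm far})\,e_{\rm far}(x),$$
where $e_{\rm near}$ and $e_{\rm far}$ are the excesses of the two policies. Both are at most $D$. For large $n$ there are three cases.

- If $\|x\|\le\delta/4$, then $\mathbb P(\|\hat x_N\|>\delta/2)\le Ce^{-cN}$. Hence $\mathbb EN'=O(1)$ and $\mathbb P({\rm far})\le Ce^{-c\sqrt n}$. The right-hand side is at most $n\varepsilon_n+O(1)$.
- If $\delta/4<\|x\|\le\delta$, both excesses are at most $\varepsilon_n-\delta^2/128$. This absorbs the $O(\sqrt n)$ cost of the test.
- If $\|x\|>\delta$, then $\mathbb P({\rm near})\le\sum_{N\ge N_0}Ce^{-cN}$. Choose $N_0$ so that this is at most $\min(1/2,\delta^2/(16D))$. Since $e_{\rm far}(x)\le-\delta^2/4$, the right-hand side is at most $C\sqrt n-n\delta^2/16\le0$. ∎
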